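# The Price of Truthfulness for Facility Location with Aleatory Agents in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Facility Location Problem with Aleatory Agents (FLPAA) of Auricchio and Zhang, a fraction $\lambda$ of the users of a facility report their positions, and the others are drawn from a distribution $\mu$. On the line, a designer who knows $\mu$ can be truthful and optimal at once. We determine what this knowledge is worth in general metric spaces, for randomized mechanisms that are truthful in expectation. In the worst case over proper metric spaces, and in the limit of many reports, the best strong approximation ratio is exactly (i) $1+1/\lambda$ with no information on $\mu$, (ii) $2$ with any fixed positive number of samples, and (iii) $\min\{2,1+2\lambda\}$ with full knowledge of $\mu$. Thus, once half of the agents report, the whole distribution is worth no more than one sample. Below that threshold, the best ratio is attained by a new mechanism that reads a single report. We also characterize the finite metric spaces in which full knowledge always yields a truthful and optimal mechanism. They can be recognized in polynomial time, and they include all graphs with connected medians. In every other finite metric space, the best ratio is $1+\Theta(\lambda)$ for small $\lambda$.

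**Keywords.** Facility Location Problem, Mechanism Design, Aleatory Agents, Metric Spaces

## 1 Introduction

The Facility Location Problem (FLP) asks for a point that minimizes the total distance to a set of agents. When positions are private, an agent may lie to draw the facility closer. A mechanism is *truthful* if no such lie pays, and its *approximation ratio* measures the efficiency lost by insisting on this property [PT13].

The people consulted about a facility are often only some of its users. A city may survey registered patients before opening a clinic, while knowing its walk-in patients only through statistics. Auricchio and Zhang [AZ24] model this situation by adding *aleatory agents*, who are drawn from a distribution $\mu$ and report nothing. They ask how the best truthful ratio improves as the designer learns more about $\mu$. On the line, they show that enough quantiles of $\mu$ remove the loss entirely, and they leave higher-dimensional spaces open.

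The line is special, because its median is truthful and optimal even without aleatory agents. In other spaces, incentives and missing information both cause a loss. This raises two questions. How much of the loss can knowledge of the population remove? In which spaces does it remove all of it?

### Our Contribution and Technique Overview

Suppose that $n_r$ of the $n$ agents report, and let $\lambda=n_r/n$. As in [AZ24], we use the *strong approximation ratio* (SAR), which is the worst ratio over all reports and all distributions. Mechanisms may randomize, must be truthful in expectation, and may place the facility at any point of the space. Quantiles require an order, so we use samples as the intermediate form of information.

1. In the *zero information case*, the best SAR is $1+1/\lambda$.
2. In the *full information case*, the best SAR is $\min\{2,1+2\lambda\}$. This is our main result. For $\lambda\le\frac12$, it is attained by the *Discounted Dictator* mechanism. A random agent proposes a location, which is accepted with probability inversely proportional to its cost for the aleatory agents.
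3. In the *$k$-sample information case*, the best SAR is $2$ for every fixed $k\ge1$.

Table 1 gives the precise meaning of these statements.

| Information on $\mu$ | Lower Bound | Upper Bound |
|---|---|---|
| none | $(1-\varepsilon)(1+1/\lambda)$ | $1+1/\lambda$ |
| $k\ge1$ samples | $2-\varepsilon$ | $2$ |
| full | $\min\{2,1+2\lambda\}-\varepsilon\lambda$ | $\min\{2,1+2\lambda\}$ |

*Table 1. The upper bounds hold in every proper metric space and for any number of agents. The lower bounds hold for every $\varepsilon>0$, every $n_r\ge n_0(\varepsilon)$, and any number of aleatory agents, in a finite metric space that depends on these parameters and on $k$.*

The lower bounds face two obstacles. First, a mechanism with a good ratio need not obey unanimous reports, so random dictatorship theorems do not apply. We use a Hermite expansion to show that every truthful lottery rule for two voters is dominated by a sum of two functions, each depending on one voter. Second, a mechanism can reward honesty by placing the facility at a reported point. We make this reward negligible by combining many independent elections in one metric space.

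We then answer the second question for finite spaces. Full information always gives a truthful optimal mechanism if and only if the following holds: whenever two points are the only optimal locations for some population, every agent is either indifferent between them or prefers one by their entire distance.

### Related Works

Moulin [Mou80] described truthful rules on the line, and Schummer and Vohra [SV02] did so on networks. Deterministic truthful mechanisms have ratio $\Omega(n)$ already on a cycle [DFMN12], whereas Random Dictator has ratio $2-2/n$ on every network [AFPT09]. Randomized mechanisms on particular networks are studied in [Mei19, RD26], and recent results on Euclidean and $\ell_q$ spaces appear in [GJ25, Bar26, Jia26]. When the facility is confined to prescribed candidates, Feldman, Fiat and Golomb [FFG16] show that the factor $3$ of Random Dictator is optimal. All these works concern the case $\lambda=1$.

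Our two-voter lemma is related to the theorems of Gibbard [Gib77], who assumes ordinal reports, and Hylland [Hyl80], who assumes unanimity. The closest result is that of Barberà, Bogomolnaia and van der Stel [BBS98], who show that sufficiently smooth truthful rules are mixtures of one-voter rules. We need none of these assumptions. The welfare of truthful cardinal voting rules is studied in [FM14]. We use two standard facts: truthful rules are gradients of convex functions [Roc87], and agents sharing a position cannot gain by lying together [LSWZ10].

Median rules are known to be truthful on median spaces [NP07]. McMorris, Mulder and Roberts [MMR14] studied the truthfulness of the median function on general finite graphs. Our characterization connects this question to the graph classes of Bandelt and Chepoi [BC02] and of Bénéteau, Chalopin, Chepoi and Vaxès [BCCV22].

## 2 Setting Statement

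The agents and the facility lie in a metric space $(\Omega,d)$. There are $n_r\ge1$ reporting agents, at positions $\vec x=(x_1,\dots,x_{n_r})$, and $n_u\ge0$ aleatory agents with law $\mu$. We set $n=n_r+n_u$, $\lambda=n_r/n$, and
$$R(y)=\frac1{n_r}\sum_{i=1}^{n_r}d(x_i,y),\qquad f(y)=\mathbb E_{X\sim\mu}[d(X,y)].$$

**Problem 1** (FLPAA [AZ24]). Find $y\in\Omega$ minimizing the ex-ante social cost
$$\mathcal{ESC}(\vec x,y;\mu)=n_rR(y)+n_uf(y).$$

We often use the cost per agent, $c(y)=\lambda R(y)+(1-\lambda)f(y)$.

**Basic Assumptions.** The space is *proper*, meaning that closed balls are compact. This covers finite metric spaces, finite networks, and finite-dimensional normed spaces. The measure $\mu$ has a finite first moment and may have atoms.

### 2.1 The Optimal Solution of the FLPAA

The triangle inequality gives
$$|f(y)-f(z)|\le d(y,z)\le f(y)+f(z).\tag{1}$$
Hence $f$ and $c$ are continuous with compact sublevel sets, and both attain their minima. We denote a minimizer of $f$ by $m$ and a minimizer of $c$ by $y^*$. Since $c$ is $1$-Lipschitz,
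$$c(y)\le c(y^*)+d(y,y^*).\tag{2}$$

### 2.2 The Mechanism Design Aspects of the FLPAA

A *lottery rule* maps each $\vec x\in\Omega^{n_r}$ to a random point $Y(\vec x)\in\Omega$. It is *truthful* if, for all $\vec x$, $i$ and $x_i'$,
$$\mathbb E\,d(x_i,Y(\vec x))\le \mathbb E\,d(x_i,Y(x_i',\vec x_{-i})).$$

A *mechanism* knows $\Omega$, $n_r$ and $n_u$. Besides the reports, it receives either nothing, or $k$ independent samples of $\mu$, or $\mu$ itself. For each $\mu$ it induces a lottery rule, whose randomness includes the samples. The mechanism is truthful if all these rules are truthful. Its SAR is the least $\rho$ such that $\mathbb E\,c(Y)\le\rho\,c(y^*)$ for every $\vec x$ and every $\mu$.

## 3 Optimal Mechanisms for Different Levels of Information

All three lower bounds use one family of spaces. Call a finite space *two-sided* if its points are divided into *sites* and *homes* so that:

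- distinct points on the same side are at distance $2$;
- each distance between a site and a home lies in $[1,3]$.

Any such choice of distances is a metric. The facility may be placed on either side.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $n_0$ with the following property. For all $n_r\ge n_0$ and $K,N\ge1$, there are a two-sided space and a random profile $\vec x$ such that:*

*(a) The sites are the pairs $(o,\sigma)\in O\times[K]^N$, for a finite set $O$. The homes include points $(j,s)$ with $j\in[N]$ and $s\in\{0,\dots,K\}$. The distance from $(j,s)$ to $(o,\sigma)$ is $1$ if $s\in\{0,\sigma_j\}$, and $3$ otherwise.*

*(b) Every home $y$ has $R(y)\ge2-\varepsilon$.*

*(c) The value $R(o,\sigma)$ lies in $[1,3]$ and does not depend on $\sigma$. Its minimum $R^*$ over the sites satisfies $\mathbb E R^*\le1+\varepsilon$.*

*(d) Every truthful lottery rule satisfies $\mathbb E\big[\mathbf 1_{\{Y\text{ is a site}\}}(3-R(Y))\big]\le\varepsilon$.*

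In words, some site is typically at distance about $1$ from the reporting agents, but the sites that a truthful rule finds are at distance about $3$.

*Sketch of the Proof.* We divide the agents into blocks and give each block its own coordinate of $o$. Each agent likes a sparse random set of values of that coordinate. With enough values, some value is liked by the whole block. Our two-voter lemma implies that a truthful rule rarely picks a value liked by two given agents. The only other way to reward an agent is to choose its home, and these probabilities sum to at most $1$ over all blocks. The full proof is in Appendix A.1. ∎

### 3.1 Zero Information Case

**Theorem 2.** *Choosing a uniformly random report is truthful and has SAR at most $1+1/\lambda$.*

*Proof.* A report matters only when it is chosen, and then an honest agent pays nothing. Moreover, $\mathbb E\,d(Y,y^*)=R(y^*)\le c(y^*)/\lambda$, so (2) gives the bound. ∎

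**Theorem 3.** *For every $\varepsilon>0$, all sufficiently large $n_r$, and every $n_u$, there is a finite metric space on which every truthful zero information mechanism has SAR at least $(1-\varepsilon)(1+1/\lambda)$.*

*Proof.* We may assume that $\varepsilon$ is small. Apply Theorem 1 with $K=N=1$. Given the profile, let $\mu$ be the point mass at a site $\hat y$ with $R(\hat y)=R^*$. This choice does not affect $Y$, and the expected optimal cost is at most $\lambda(1+\varepsilon)$.

We have $2\cdot\mathbf 1_{\{Y=\hat y\}}\le\mathbf 1_{\{Y=\hat y\}}(3-R^*)+(R^*-1)$. Hence (c) and (d) give $\Pr[Y=\hat y]\le\varepsilon$.

A home costs at least $\lambda(2-\varepsilon)+(1-\lambda)\ge1+\lambda-\varepsilon$. A site $y\ne\hat y$ costs $\lambda R(y)+2(1-\lambda)\ge1+\lambda-(3-R(y))$. Therefore $\mathbb E\,c(Y)\ge1+\lambda-4\varepsilon$, and the SAR is at least $(1-5\varepsilon)(1+1/\lambda)$. Rescaling $\varepsilon$ completes the proof. ∎

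### 3.2 Full Information Case

Always choosing $m$ fails when the reporting agents agree on a distant point that is equally good for the aleatory agents. Following a random report fails when the reports are scattered. Our mechanism lets an agent propose any location, but lowers its chance of acceptance according to its cost for the aleatory agents.

**Mechanism 1** (Discounted Dictator). Fix a minimizer $m$ of $f$, independently of the reports. If $f(m)=0$, return $m$. Otherwise:

1. Draw $i\in[n_r]$ uniformly at random.
2. Choose $z_i\in\Omega$ maximizing $\dfrac{d(x_i,m)-d(x_i,z)}{f(z)}$.
3. Return $z_i$ with probability $\lambda f(m)/f(z_i)$, and return $m$ otherwise.

The maximum exists because the objective is continuous, vanishes at $m$, and is negative outside a compact ball around $x_i$.

**Theorem 4.** *Discounted Dictator is truthful. If $\lambda\le\frac12$, its SAR is at most $1+2\lambda$ in every proper metric space.*

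*Sketch of the Proof.* Step 2 selects the drawn agent's favourite lottery from a fixed menu, which gives truthfulness. For the ratio, we compare each proposal with the proposal $y^*$. An agent who prefers a location that is more expensive for the aleatory agents cannot have the largest possible gain from $y^*$. This makes the default $m$ cheaper, and the saving pays for the expensive proposal. The full proof is in Appendix A.2. ∎

**Example 1.** Let $\Omega=\{m,y\}$ with $d(m,y)=2$, let $\mu$ be uniform, and let all reports equal $y$. Then $c(y)=1-\lambda$ and $c(m)=1+\lambda$, so always choosing $m$ has ratio $\frac{1+\lambda}{1-\lambda}$. Discounted Dictator chooses $y$ with probability $\lambda$ and has ratio exactly $1+2\lambda$.

When $\lambda>\frac12$, the designer can draw a sample of $\mu$ and obtain SAR at most $2$ by Theorem 6 below. Together, the two mechanisms are optimal.

**Theorem 5.** *For every $\varepsilon>0$, all sufficiently large $n_r$, and every $n_u$, there are a finite metric space and a distribution $\mu$ on which every truthful lottery rule has worst-case ratio at least $\min\{2,1+2\lambda\}-\varepsilon\lambda$.*

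*Proof.* We may assume that $\varepsilon$ is small. Apply Theorem 1 with $K=1$ and $N\ge2/(\lambda\varepsilon)$. Let $\mu$ be uniform on the homes $(j,0)$. Then $f=1$ on sites and $f\ge2-2/N$ on homes.

A site $y$ costs $1+2\lambda-\lambda(3-R(y))$, and a home costs at least $2-2\lambda\varepsilon$. By (d),
$$\mathbb E\,c(Y)\ge\min\{2,1+2\lambda\}-3\lambda\varepsilon.$$
By (c), the expected optimal cost is at most $1+\lambda\varepsilon$. Some profile therefore has ratio at least $\min\{2,1+2\lambda\}-5\lambda\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

### 3.3 $k$-Sample Information Case

One sample is enough to run Random Dictator on the whole population.

**Theorem 6.** *Choosing a uniformly random report with probability $\lambda$, and a sample of $\mu$ otherwise, is truthful and has SAR at most $2$.*

*Proof.* Truthfulness follows as in Theorem 2. Since $\mathbb E\,d(Y,y^*)=c(y^*)$, inequality (2) gives the bound. ∎

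**Theorem 7.** *For every $\varepsilon>0$, all sufficiently large $n_r$, and all $n_u$ and $k\ge1$, there is a finite metric space on which every truthful $k$-sample mechanism has SAR at least $2-\varepsilon$.*

*Proof.* We may assume that $\varepsilon$ is small. Apply Theorem 1 with $K\ge1/\varepsilon$ and $N\ge k/\varepsilon$. Draw $\tau\in[K]^N$ uniformly and independently of $\vec x$, and let $\mu$ be uniform on the homes $(j,\tau_j)$. The sites $(o,\tau)$ show that the expected optimal cost is at most $1+\varepsilon$.

Averaging the mechanism over $\tau$ gives a truthful lottery rule, so (d) applies. At a site $y=(o,\sigma)$ we have $f(y)=3-2\phi(y)$, where $\phi(y)$ is the fraction of indices with $\sigma_j=\tau_j$. Given the samples, the unsampled entries of $\tau$ are uniform and independent of $Y$. Hence
$$\mathbb E\big[\mathbf 1_{\{Y\text{ is a site}\}}\phi(Y)\big]\le \frac kN+\frac1K\le2\varepsilon.$$
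A site $y$ costs $3-\lambda(3-R(y))-2(1-\lambda)\phi(y)$, and a home costs at least $2-2\varepsilon$. Thus $\mathbb E\,c(Y)\ge2-6\varepsilon$, and the SAR is at least $2-8\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

## 4 Spaces in Which Full Information Removes the Loss

In this section $\Omega$ is finite. For a nonzero weight $w:\Omega\to[0,\infty)$, the *median set* $\mathrm{Med}(w)$ consists of the minimizers of $y\mapsto\sum_xw(x)d(x,y)$.

**Definition 1.** Two distinct points $y,z$ form a *median pair* if $\mathrm{Med}(w)=\{y,z\}$ for some $w$. The space is *all-or-nothing* if, for every median pair $\{y,z\}$ and every $x\in\Omega$,
$$|d(x,y)-d(x,z)|\in\{0,\ d(y,z)\}.$$

Fix an ordering of $\Omega$, and write $D_y=(d(x,y))_{x\in\Omega}$.

**Theorem 8.** *Let $\Omega$ be a finite metric space.*

*(i) Suppose that $\Omega$ is all-or-nothing. Then, for all $n_r$, $n_u$ and $\mu$, the deterministic mechanism that returns the optimal location $y$ with lexicographically smallest $D_y$ is truthful.*

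*(ii) Otherwise, there are $\varepsilon,\lambda_0>0$, depending only on $\Omega$, such that every truthful full information mechanism has SAR at least $1+\varepsilon\lambda$ whenever $\lambda\le\lambda_0$.*

*(iii) For rational distances, one can decide in polynomial time which case holds.*

*Sketch of the Proof.* Move an agent's weight continuously from its position to its false report. After a perturbation, the optimum moves along median pairs. No move can benefit the agent by the entire distance travelled, so in an all-or-nothing space no move benefits it at all. Conversely, an agent with an intermediate preference on a median pair gains by exaggerating it. The full proof is in Appendix A.3. ∎

By Theorem 4, the best SAR in case (ii) is $1+\Theta(\lambda)$ for small $\lambda$.

**Corollary 1.** *The vertex metric of a finite connected unweighted graph $G$ is all-or-nothing if and only if every median pair $\{y,z\}$ is either an edge, or is at distance $2$ with $d(x,y)-d(x,z)$ even for all $x$. In particular, a truthful optimal mechanism exists if all median sets are connected in $G$, or if $G$ is bipartite and all median sets are connected in the square graph $G^2$.*

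*Proof.* At distance $1$, the condition of Definition 1 always holds. At distance $2$, it is the stated parity condition, which always holds in a bipartite graph. At distance $D\ge3$, the neighbour of $y$ on a shortest path to $z$ has difference $D-2$, so the condition fails. ∎

Weakly median graphs, Helly graphs, and basis graphs of matroids have connected median sets [BC02]. Bipartite absolute retracts and benzenoids have median sets connected in $G^2$ [BCCV22]. The optimum can therefore be implemented truthfully on all these graphs.

**Example 2.** On the cycle with vertices $0,\dots,4$, the weights $(3,0,3,1,1)$ have median set $\{0,2\}$. Vertex $3$ is at distances $2$ and $1$ from these points, so this cycle falls under case (ii).

## 5 Conclusion and Future Works

We determined the best randomized ratios for the FLPAA with no information, with samples, and with full information, in the worst case over proper metric spaces and in the limit of many reports. Knowing the distribution improves on a single sample exactly when the aleatory agents are a majority. We also characterized the finite spaces to which the optimality theorem of Auricchio and Zhang extends.

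Our lower bounds use compactness and give no explicit value of $n_0$. It would be useful to find the optimal ratios for few reports. We also leave open the exact ratios for deterministic mechanisms, for Euclidean spaces, and for a designer who knows only a median of $\mu$.

## Appendix A: Missing Proofs

### A.1 Proof of Theorem 1

We first study elections with $L$ alternatives. Let
$$\Sigma=\Big\{p\in\mathbb R^L: p\ge0,\ \sum_op_o\le1\Big\}.$$
A voter of type $u\in\mathbb R^L$ gets utility $\langle u,p\rangle$ from $p\in\Sigma$.

**Lemma 1.** *Let $p:\mathbb R^L\times\mathbb R^L\to\Sigma$ be measurable. Suppose that, for almost all $(u,v,u',v')$,*
$$\langle u,p(u,v)\rangle\ge\langle u,p(u',v)\rangle,\qquad \langle v,p(u,v)\rangle\ge\langle v,p(u,v')\rangle.$$
*Then there are measurable $\alpha,\beta:\mathbb R^L\to\Sigma$ such that $p(u,v)\le2\alpha(u)+2\beta(v)$ in every coordinate, almost everywhere.*

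*Proof.* **Step 1: differential identities.** Fix $v$ outside a null set, and let $h$ be the support function of the essential range of $p(\cdot,v)$. For almost every $u$, the point $p(u,v)$ lies in that range and maximizes $\langle u,\cdot\rangle$ on it. Hence $p(u,v)=\nabla h(u)$ almost everywhere.

The function $h$ is Lipschitz, and its gradient is positively homogeneous of degree zero. The same reasoning applies to the second voter. As tempered distributions, we therefore have
$$\partial_{u_i}p_o=\partial_{u_o}p_i,\qquad \partial_{v_j}p_o=\partial_{v_o}p_j,\tag{3}$$
$$\sum_lu_l\,\partial_{u_l}p=0,\qquad\sum_lv_l\,\partial_{v_l}p=0.\tag{4}$$

**Step 2: Hermite coefficients.** Let $\gamma$ be the standard Gaussian density on $\mathbb R^{2L}$. For $a,b\ge0$, define a tensor $C^{a,b}$ of order $a+b+1$ by
$$C^{a,b}_{o,i_1,\dots,i_a,j_1,\dots,j_b}=\big\langle\partial_{u_{i_1}}\cdots\partial_{u_{i_a}}\partial_{v_{j_1}}\cdots\partial_{v_{j_b}}p_o,\ \gamma\big\rangle.$$
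Up to normalization, its entries are the Hermite coefficients of $p$ of degree $a$ in $u$ and degree $b$ in $v$.

By (3), the first index can be exchanged with any other. These transpositions generate all permutations, so $C^{a,b}$ is fully symmetric. In particular, its trace over two indices does not depend on which two are chosen.

Let $\mathcal D$ be a derivative of order $a$ in $u$ and order $b$ in $v$. Applying it to the second identity in (4) gives
$$\sum_lv_l\,\partial_{v_l}\mathcal Dp=-b\,\mathcal Dp.$$
Pair this with $\gamma$ and use $v_l\gamma=-\partial_{v_l}\gamma$. Together with the same calculation in $u$, this yields
$$\operatorname{tr}C^{a,b+2}=-b\,C^{a,b},\qquad\operatorname{tr}C^{a+2,b}=-a\,C^{a,b}.$$
Computing $\operatorname{tr}C^{a+2,b+2}$ in both ways, we obtain
$$a\,C^{a,b+2}=b\,C^{a+2,b}.$$
Taking $b=0$ shows that $C^{a,2}=0$ for every $a\ge1$. By induction on $b$, we get $C^{a,b}=0$ for every $a\ge1$ and every even $b\ge2$.

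**Step 3: domination.** Let $q(u,v)=\frac12(p(u,v)+p(u,-v))$. Its Hermite expansion consists of the terms of $p$ with $b$ even. By Step 2, each such term depends on at most one voter. Hermite polynomials are complete in $L^2(\gamma)$, so almost everywhere
$$q(u,v)=\alpha(u)+\beta(v)-\mathbb Eq,$$
where $\alpha=\mathbb E_vq$, $\beta=\mathbb E_uq$, and all expectations are Gaussian. Both $\alpha$ and $\beta$ take values in $\Sigma$. Since $p\le2q$ and $\mathbb Eq\ge0$, the claim follows. ∎

For types $\vec t=(t_1,\dots,t_\ell)$ in $[-1,1]^L$, define the *satisfaction* with alternative $o$ as
$$S_o(\vec t)=\frac1\ell\sum_{i=1}^\ell\frac{1+t_{i,o}}2\in[0,1].$$
A rule $p:T^\ell\to\Sigma$ on a set of types $T$ is truthful if $\langle t_i,p(\vec t)\rangle\ge\langle t_i,p(t_i',\vec t_{-i})\rangle$ for all $\vec t$, $i$ and $t_i'$.

**Lemma 2.** *For every $\delta>0$ there are integers $\ell,L$, a finite set $T\subset[-1,1]^L$, and a distribution $\nu$ with full support on $T$, such that for $\vec t\sim\nu^\ell$:*

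*(i) $\mathbb E\max_oS_o(\vec t)\ge1-\delta$;*

*(ii) every truthful $p:T^\ell\to\Sigma$ satisfies $\mathbb E\langle p(\vec t),S(\vec t)\rangle\le\delta$.*

*Proof.* Choose $\ell$ and $\eta>0$ with $1/\ell+4\eta<\delta^2$. Let the entries $u_{i,o}$ be independent, with a common density that is positive on $[-1,1]$ and zero elsewhere. Choose this density so that $s_{i,o}=(1+u_{i,o})/2$ has mean at most $\eta$. Each alternative independently has a positive probability of satisfaction at least $1-\delta/4$. We can therefore fix $L$ with $\mathbb E\max_oS_o(\vec u)\ge1-\delta/2$.

Let $T_j=(\frac1j\mathbb Z)^L\cap[-1,1]^L$. For $u\in\mathbb R^L$, set $\bar u=u/\max\{1,\|u\|_\infty\}$, and obtain $r_j(u)\in T_j$ by rounding each coordinate of $\bar u$ to a nearest grid value. The law $\nu_j$ of $r_j(u_1)$ has full support on $T_j$, and it satisfies (i) for all large $j$.

Suppose that (ii) fails for all large $j$, with witnesses $p_j$. Define
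$$P_j(\vec u)=p_j(r_j(u_1),\dots,r_j(u_\ell))$$
on $(\mathbb R^L)^\ell$. A subsequence converges weak-$*$ in $L^\infty$ to a function $P$ with values in $\Sigma$. The law of $\vec u$ has a density, and rounding changes $S$ by at most $1/j$. Hence $\mathbb E\langle P,S\rangle\ge\delta$.

Truthfulness of $p_j$ gives
$$\langle\bar u_i,\ P_j(\vec u)-P_j(u_i',\vec u_{-i})\rangle\ge-2/j.$$
Integrate this against any nonnegative integrable function of $(\vec u,u_i')$ and pass to the limit. Since $\bar u_i$ is a positive multiple of $u_i$, it follows that $P$ satisfies the truthfulness inequalities almost everywhere.

Fix $i\ne i'$ and average $P$ over the other voters. Lemma 1 applies to the resulting function. By independence,
$$\mathbb E\sum_oP_o\,s_{i,o}s_{i',o}\le2\,\mathbb E\sum_o\alpha_o(u_i)s_{i',o}+2\,\mathbb E\sum_o\beta_o(u_{i'})s_{i,o}\le4\eta.$$
Expanding the square of $S_o$ gives $\mathbb E\sum_oP_oS_o^2\le1/\ell+4\eta<\delta^2$. By Cauchy–Schwarz, $\mathbb E\langle P,S\rangle<\delta$, a contradiction. ∎

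*Proof of Theorem 1.* Apply Lemma 2 with $\delta=\varepsilon/4$. The set of rules $T^\ell\to\Sigma$ is compact. Hence there is $\zeta>0$ such that every rule violating each truthfulness inequality by at most $\zeta$ satisfies $\mathbb E\langle p,S\rangle\le2\delta$.

Let $B=\lfloor n_r/\ell\rfloor$. Choose $n_0\ge4\ell/\varepsilon$ so large that $2/(B\nu^\ell(\vec t))\le\zeta$ for all $\vec t\in T^\ell$ whenever $n_r\ge n_0$.

**The instance.** Set $O=[L]^B$, and take the sites and homes described in (a). For each $b\in[B]$, $i\in[\ell]$ and $t\in T$, add a home $(b,i,t)$ at distance $2-t_{o_b}$ from the site $(o,\sigma)$.

Form $B$ blocks of $\ell$ agents. Agent $i$ of block $b$ draws $t\sim\nu$ independently and is located at $(b,i,t)$. Each of the remaining $n_r-\ell B$ agents has a separate home at distance $3$ from every site.

The agents occupy distinct homes, so every home has $R\ge2-2/n_r$. This proves (b). If $\vec t^{\,b}$ denotes the types in block $b$, then
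$$3-R(o,\sigma)=\frac{2\ell}{n_r}\sum_{b=1}^BS_{o_b}(\vec t^{\,b}).\tag{5}$$
Choosing the best value of each $o_b$ gives $\mathbb ER^*\le3-2(1-\ell/n_r)(1-\delta)\le1+\varepsilon$. This proves (c).

**The incentive constraints.** Fix a truthful lottery rule. At a given profile, let $p^b_e$ be the probability that $Y$ is a site with $o_b=e$, so that $p^b\in\Sigma$. For every $t\in T$,
$$\mathbb E\,d((b,i,t),Y)=2-\langle t,p^b\rangle-2\Pr[Y=(b,i,t)].$$
Let $\pi_{b,i}$ be the probability that $Y$ is the reported home of agent $(b,i)$. By truthfulness, an agent of type $t$ can increase $\langle t,p^b\rangle$ by at most $2\pi_{b,i}$ by misreporting, where $\pi_{b,i}$ is evaluated at the honest profile. Also, $\sum_{b,i}\pi_{b,i}\le1$ at every profile.

Define
$$p(\vec t)=\frac1B\sum_b\mathbb E\big[p^b\mid\vec t^{\,b}=\vec t\,\big].$$
The blocks are independent, so $p$ violates the constraint of voter $i$ at $\vec t$ by at most
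$$\frac2B\sum_b\mathbb E\big[\pi_{b,i}\mid\vec t^{\,b}=\vec t\,\big]\le\frac2{B\nu^\ell(\vec t)}\le\zeta.$$
Thus $\mathbb E\langle p,S\rangle\le2\delta$. By (5), the expectation in (d) equals $\frac{2\ell B}{n_r}\mathbb E\langle p,S\rangle\le4\delta=\varepsilon$. ∎

### A.2 Proof of Theorem 4

If $f(m)=0$, the mechanism is constant and $\mu$ is the point mass at $m$. For $\lambda\le\frac12$, we then have $c(y)-c(m)\ge(1-2\lambda)d(y,m)\ge0$, so $m$ is optimal. Otherwise, rescale the metric so that $f(m)=1$.

**Truthfulness.** An agent's report matters only when that agent is drawn. If the report leads to the proposal $z$, the expected cost of an agent at $x_i$ is
$$d(x_i,m)-\lambda\,\frac{d(x_i,m)-d(x_i,z)}{f(z)}.$$
An honest report minimizes this expression over all $z$.

**Step 1: reduction to one agent.** Assume $\lambda\le\frac12$, and let $F=f(y^*)\ge1$. For an agent at $x$ with proposal $z$, write
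$$a=d(x,y^*),\quad g=d(x,m)-a,\quad h=d(x,m)-d(x,z),$$
$$H=f(z)\ge1,\quad r=1/H,\quad\rho=d(z,y^*).$$
The choice of $z$, the triangle inequality, and (1) give
$$g\le Frh,\qquad g\le1+F,\qquad0\le h\le1+H,\qquad H-F\le\rho\le2a+g-h.\tag{6}$$

A bar denotes an average over the reporting agents. We have
$$c(z)-c(y^*)\le\lambda\rho+(1-\lambda)(H-F),$$
$$c(m)-c(y^*)=\lambda\bar g+(1-\lambda)(1-F)=1-(1-2\lambda)F-\lambda(1+F-\bar g).$$
The mechanism falls back on $m$ with probability $1-\lambda\bar r\ge1-\lambda$, and $1+F-\bar g\ge0$. Therefore $\mathbb E\,c(Y)-c(y^*)\le\bar\Psi$, where
$$\Psi=\lambda r\big[\lambda\rho+(1-\lambda)(H-F)\big]+(1-\lambda r)\big[1-(1-2\lambda)F\big]-\lambda(1-\lambda)(1+F-g).$$
Since $c(y^*)=\lambda\bar a+(1-\lambda)F$, it suffices to prove for each agent that
$$\Phi:=\Psi-2\lambda\big(\lambda a+(1-\lambda)F\big)\le0.$$

**Step 2: the inequality for one agent.** By (6),
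$$r\rho=\rho-(1-r)\rho\le2a+g-h-(1-r)(H-F).$$
Substituting this into $\Psi$ and using $rH=1$ gives
$$\Phi\le\lambda g-\lambda^2h-\lambda^2(H-1)+1-\lambda r-F\,(1+\lambda-4\lambda^2+2\lambda^2r).$$
Replace $g$ by its upper bound $Frh$. Since $rh\le1+r$, the resulting coefficient of $F$ is at most
$$\lambda(1+r)-(1+\lambda-4\lambda^2+2\lambda^2r)=(1-2\lambda)(\lambda r-1-2\lambda)\le0.$$
The bound is therefore largest at $F=1$, which gives
$$\Phi\le\lambda(r-\lambda)h-\lambda(1+r)+\lambda^2(5-H-2r).$$

The right-hand side is affine in $h\in[0,1+H]$, so we check the endpoints.

- At $h=1+H$, it equals $2\lambda^2(2-H-1/H)\le0$.
- At $h=0$, the inequality $\lambda\ge2\lambda^2$ bounds it by $\lambda^2(3-H-4/H)<0$.

Hence $\Phi\le0$, and $\mathbb E\,c(Y)\le(1+2\lambda)c(y^*)$. ∎

### A.3 Proof of Theorem 8

Write $\mathbf 1_x$ for the unit weight at $x$.

**Part (i).** Consider an agent at $x$ who may report $x'$. Let $w=n_u\mu+\sum_i\mathbf 1_{x_i}$ be the weight of the honest profile. For a positive weight $\pi$, set
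$$w_s=w+\pi+s(\mathbf 1_{x'}-\mathbf 1_x),\qquad s\in[0,1].$$
Take $\pi=(\eta,\eta^2,\dots)$ with $\eta$ small. Then the unique medians of $w_0$ and $w_1$ are the outputs for the honest and false reports, respectively. These are strict inequalities, so they persist on an open set of weights $\pi$.

No three distinct vectors $D_y$ are collinear, because $D_y$ vanishes at $y$ while all the others are positive there. The weights under which three given points have equal cost therefore form a subspace of codimension two. The line through the weights $w_s$ can meet this subspace only if $\pi$ lies in a certain affine hyperplane. By avoiding finitely many hyperplanes, we can choose $\pi$ in our open set so that no two points tie at $s=0$ and no three points tie at any $s$.

Each point's cost is affine in $s$. The median thus changes finitely often, each time from some $y$ to some $z$ forming a median pair. At such a change, the cost of $z$ has strictly smaller slope than that of $y$. Hence
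$$d(x,z)-d(x,y)>d(x',z)-d(x',y)\ge-d(y,z).$$
The space is all-or-nothing, so the left-hand side is nonnegative. Summing over the changes shows that the false report does not bring the facility closer to $x$.

**Part (ii).** Choose a probability weight $w$ with $\mathrm{Med}(w)=\{y,z\}$ and a point $x$ with
$$d(x,y)-d(x,z)=\alpha D,\qquad D=d(y,z),\quad0<\alpha<1.$$
Let $\Delta$ be the diameter of $\Omega$. Choose $\kappa>0$ so that every point other than $y,z$ has $w$-cost at least $\kappa$ above the minimum. Set $\beta=(1+\alpha)/2$ and $\delta=(1-\alpha)D/2$. Choose $\lambda_0$ so that $\lambda\le\lambda_0$ implies
$$(n_u-n_r)\kappa-2n_r\Delta\ge n_r\delta,$$
and define $\mu$ by $n_u\mu=\beta n_r\mathbf 1_y+(n_u-\beta n_r)w$.

If all reports equal $x$, the ex-ante social cost of $z$ exceeds that of $y$ by $n_r(\beta-\alpha)D=n_r\delta$. If all reports equal $z$, the cost of $y$ exceeds that of $z$ by $n_r(1-\beta)D=n_r\delta$. By the choice of $\lambda_0$, every other point also has excess cost at least $n_r\delta$ in both profiles.

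Suppose that the SAR is at most $1+\varepsilon\lambda$. Optimal costs are at most $n\Delta$, so the expected excess is at most $\varepsilon n_r\Delta$. In each profile, the mechanism therefore misses the optimum with probability at most $\varepsilon\Delta/\delta$.

Now change the reports from $x$ to $z$ one at a time. By truthfulness, the expected distance from $x$ to the facility never decreases. Consequently,
$$d(x,y)-\varepsilon\Delta^2/\delta\le d(x,z)+\varepsilon\Delta^2/\delta.$$
This is false for $\varepsilon<\alpha D\delta/(2\Delta^2)$.

**Part (iii).** Spaces with at most two points are all-or-nothing. In a larger space, $\{y,z\}$ is a median pair exactly when the linear system
$$w\ge0,\qquad\langle w,D_z-D_y\rangle=0,\qquad\langle w,D_t-D_y\rangle\ge1\quad(t\ne y,z)$$
is feasible. We solve this system for every pair, and check Definition 1 for each feasible pair and each $x$. This takes polynomial time. ∎
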